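# Time-Accuracy Tradeoffs for Learning Halfspaces: A Short Proof via the Sine Integral

Claude

*Autonomous unpublished manuscript*

## Abstract

Birnbaum and Shalev-Shwartz [2012] bounded the time and sample size with which kernel SVM reaches error $(1+\alpha)L^*_\gamma+\epsilon$, where $L^*_\gamma$ is the best $\gamma$-margin error of a halfspace. Their bound is the minimum of two expressions, each obtained from a separate construction. We prove their theorem, with its exact constants, from one explicit function: a rescaled sine integral. Its analysis needs only the Taylor series of the sine and one integration by parts. The argument also improves the exponent to $O(1/(\gamma\alpha))$, so that $\alpha=1/(\gamma\log(1/\gamma))$ is attainable in polynomial time.

## 1 Introduction

A learner for large-margin halfspaces can save time by accepting a worse approximation of the optimal error. This note gives an elementary derivation of a basic bound on that tradeoff.

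Let $\mathcal X$ be the unit ball of a real Hilbert space, and fix an unknown distribution on $\mathcal X\times\{\pm1\}$. Write $L_{01}(h)=\mathbb P[h(x)\ne y]$ for a classifier $h$, and $L_\gamma(w)=\mathbb P[y\langle w,x\rangle\le\gamma]$ for a vector $w$. From $m$ independent examples we want to compute a classifier $h$, not necessarily a halfspace, with

$$L_{01}(h)\le(1+\alpha)L^*_\gamma+\epsilon,\qquad L^*_\gamma=\inf_{\|w\|=1}L_\gamma(w).\tag{1}$$

Throughout, $\tau=1/(\gamma\alpha)$ and logarithms are natural. Theorem 1 of Birnbaum and Shalev-Shwartz [2012] achieves Equation (1), for $\alpha\ge5$, by a kernel SVM whose squared norm is bounded by $\min\{B_1,B_2\}$, where

$$B_1=4\alpha^2\left(96\tau^2+e^{18\tau\log(8\tau\alpha^2)+5}\right),\qquad B_2=\frac1{\gamma^2}\left(0.06\,e^{4\tau^2}+3\right).$$

The difficulty lies in finding an odd power series that has small coefficients, is bounded by $\alpha$ on $[-1,1]$, and is at least $1$ on $[\gamma,1]$. The original proof does this twice, starting from the erf and from the sigmoid. Each has a drawback. The erf grows like $e^{|z|^2}$ in the complex plane, which puts $\tau^2$ in the exponent. A steep sigmoid has poles near the origin, so it must first be approximated by a polynomial.

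We use instead the sine integral,

$$\operatorname{Si}(u)=\int_0^u\frac{\sin t}{t}\,dt=\sum_{k\ge0}\frac{(-1)^k\,u^{2k+1}}{(2k+1)^2\,(2k)!}.\tag{2}$$

It has no poles and grows only exponentially. Its oscillations make it a poor approximation of the sign function, but they do no harm here, because any value between $1$ and $\alpha$ is acceptable. One function therefore replaces both constructions, and the polynomial approximation step disappears.

### 1.1 Additional related work

The kernel and the embedding of power series in its feature space are due to Shalev-Shwartz et al. [2011]. They also analyzed the erf, by its Taylor series, and the sigmoid, by Chebyshev approximation. The reduction of Equation (1) to the existence of a suitable power series is that of Birnbaum and Shalev-Shwartz [2012]. We reproduce these steps for completeness. Our contribution is Lemma 5, which replaces Lemmas 7 and 8 of the latter paper.

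A later route to such embeddings combines a polynomial approximation theorem with the coefficient bound of Sherstov [2012]; see Goel et al. [2017] and Goel and Klivans [2019]. We need neither ingredient. The sine integral is classical: up to scaling it is the sign function with its high frequencies removed, familiar from the Gibbs phenomenon. Smoothing a threshold to bounded frequency in order to control its Taylor series is also the idea of FT-mollification, used by Diakonikolas et al. [2010].

Long and Servedio [2011] first reached $\alpha$ of order $1/(\gamma\sqrt{\log(1/\gamma)})$ in polynomial time, and $B_2$ gives the same ratio. Daniely et al. [2014] proved that efficient kernel-based learners have ratio $\Omega(1/(\gamma\operatorname{polylog}(1/\gamma)))$. Diakonikolas et al. [2019] obtained a tradeoff for proper learners, with exponent $\tilde O(\tau^2)$.

## 2 Main Results

The algorithm is unchanged. Given examples $(x_1,y_1),\dots,(x_m,y_m)$ and a parameter $B$, let

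$$K(x,x')=\frac1{1-\frac12\langle x,x'\rangle},\qquad G_{ij}=K(x_i,x_j).$$

*Kernel SVM* computes

$$a\in\operatorname*{argmin}_{a:\ a^TGa\le B}\ \sum_{i=1}^m\max\{0,\,1-y_i(Ga)_i\}\tag{3}$$

and returns $h(x)=\operatorname{sign}\left(\sum_i a_iK(x_i,x)\right)$. This convex program takes $\operatorname{poly}(m)$ time.

**Theorem 1** *Let $\gamma,\epsilon,\delta\in(0,1/2)$ and $\alpha\ge3$, and define*

$$B_0=\frac1{\gamma^2}\left(3+\frac{e^{4\sqrt2\,\tau}}{150}\right).$$

*(a) Suppose that $B\ge B_0$ and*

$$m\ge\frac{16}{\epsilon^2}\max\left\{2B,\ (1+\alpha)^2\log(2/\delta)\right\}.$$

*Then, for every distribution, the output of kernel SVM satisfies Equation (1) with probability at least $1-\delta$.*

*(b) $B_0\le\min\{B_1,B_2\}$.*

Taking $\alpha\ge5$ and $B=\min\{B_1,B_2\}$ gives exactly Theorem 1 of Birnbaum and Shalev-Shwartz [2012]. Taking $\tau=\log(1/\gamma)$, where $B_1$ and $B_2$ are both superpolynomial in $1/\gamma$, gives the following.[^1]

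**Corollary 2** *For $\gamma\le1/5$, Theorem 1(a) applies with $\alpha=1/(\gamma\log(1/\gamma))$ and $B=4/\gamma^8$. This value of $\alpha$ is therefore attainable in time $\operatorname{poly}(1/\gamma,1/\epsilon,\log(1/\delta))$.*

[^1]: This ratio is quoted in the survey of earlier work in Daniely [2015]. The theorems of Long and Servedio [2011] and of Birnbaum and Shalev-Shwartz [2012], however, have $\sqrt{\log(1/\gamma)}$ in place of $\log(1/\gamma)$.

## 3 Proofs

Define the feature map $\psi(x)=\bigoplus_{j\ge0}2^{-j/2}x^{\otimes j}$. Since $\langle x^{\otimes j},x'^{\otimes j}\rangle=\langle x,x'\rangle^j$, summing a geometric series gives $\langle\psi(x),\psi(x')\rangle=K(x,x')$. In particular, $\|\psi(x)\|^2\le2$.

Let $\ell_h(z)=\max\{0,1-z\}$ be the hinge loss and $\ell_{\rm ramp}=\min\{1,\ell_h\}$ the ramp loss. We write $\hat L_h(v)$ and $\hat L_{\rm ramp}(v)$ for their averages over the values $y_i\langle v,\psi(x_i)\rangle$, and $\hat L_\gamma(w)$ for the fraction of examples with $y_i\langle w,x_i\rangle\le\gamma$.

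Projecting $v$ onto the span of the $\psi(x_i)$ preserves $\hat L_h(v)$ and does not increase $\|v\|$. Hence the vector $\hat v=\sum_ia_i\psi(x_i)$ given by Equation (3) minimizes $\hat L_h$ over the whole ball $\|v\|^2\le B$.

As in the original proof, we use Hoeffding's inequality and the textbook margin bound [Bartlett and Mendelson, 2002; Mohri et al., 2018, Theorems 5.8 and 6.12].

**Fact 3** *Let $\psi$ map into a Hilbert space, with $\|\psi(x)\|^2\le2$ for all $x$. With probability at least $1-\delta/2$ over $m$ independent examples, every $v$ with $\|v\|^2\le B$ satisfies*

$$\mathbb P[y\langle v,\psi(x)\rangle\le0]\le\hat L_{\rm ramp}(v)+2\sqrt{2B/m}+s,\qquad\text{where } s=\sqrt{\frac{\log(2/\delta)}{2m}}.$$

Theorem 1(a) follows from this fact and the next claim, which we prove in Section 3.1.

**Claim 4** *For every $w\in\mathcal X$ there is a vector $v_w$ with $\|v_w\|^2\le B_0$ such that, for all $(x,y)\in\mathcal X\times\{\pm1\}$,*

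$$\ell_h\big(y\langle v_w,\psi(x)\rangle\big)\le(1+\alpha)\,\mathbf 1[y\langle w,x\rangle<\gamma].$$

**Proof of Theorem 1** (a) Fix a unit vector $w$ with $(1+\alpha)L_\gamma(w)\le(1+\alpha)L^*_\gamma+\epsilon/4$. By Hoeffding's inequality, $\hat L_\gamma(w)\le L_\gamma(w)+s$ with probability at least $1-\delta/2$. Since $\|v_w\|^2\le B$,

$$\hat L_{\rm ramp}(\hat v)\le\hat L_h(\hat v)\le\hat L_h(v_w)\le(1+\alpha)\hat L_\gamma(w).$$

By Fact 3 and a union bound, with probability at least $1-\delta$,

$$L_{01}(h)\le(1+\alpha)L^*_\gamma+\frac\epsilon4+2\sqrt{2B/m}+(2+\alpha)s.$$

The assumption on $m$ gives $2\sqrt{2B/m}\le\epsilon/2$ and $(2+\alpha)s\le\frac{2+\alpha}{1+\alpha}\cdot\frac{\epsilon}{4\sqrt2}\le\epsilon/4$.

(b) From $(2\tau-\sqrt2)^2\ge0$ we get $4\sqrt2\,\tau\le4\tau^2+2$. Since $e^2/150<0.06$, this proves $B_0\le B_2$.

The first summand of $B_1$ is $384\alpha^2\tau^2=384/\gamma^2$. If $\tau\le1$, it already exceeds $B_0$, because $3+e^6/150<6$. If $\tau>1$, we use $\tau^2\le e^{2\tau}$ and $\log(8\tau\alpha^2)\ge1$ to get

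$$B_0\le\frac3{\gamma^2}+\alpha^2\tau^2e^{6\tau}\le\frac3{\gamma^2}+\alpha^2e^{8\tau}\le B_1.\qquad\blacksquare$$

### 3.1 Proof of Claim 4

**Lemma 5** *Let $\gamma>0$ and $\alpha\ge3$. The odd function*

$$p(z)=\frac{\alpha}{1.95}\operatorname{Si}(2\tau z)=\sum_j\beta_jz^j$$

*satisfies $|p|\le\alpha$ on $\mathbb R$, $\ p\ge1$ on $[\gamma,\infty)$, and $\sum_j2^j\beta_j^2\le B_0$.*

**Proof** *Values.* For $t>0$ we have $1-\frac{t^2}6\le\frac{\sin t}t\le1-\frac{t^2}6+\frac{t^4}{120}$. Integrating gives

$$u-\frac{u^3}{18}\le\operatorname{Si}(u)\le u-\frac{u^3}{18}+\frac{u^5}{600}\qquad(u\ge0).\tag{4}$$

At $u=\pi$ the two bounds are $1.419\ldots$ and $1.929\ldots$, so $1.4<\operatorname{Si}(\pi)<1.95$.

On $[0,\pi]$ the function $\operatorname{Si}$ is increasing. For $u\ge\pi$, integration by parts gives

$$\operatorname{Si}(\pi)-\operatorname{Si}(u)=\frac{1+\cos u}{u}+\int_\pi^u\frac{1+\cos t}{t^2}\,dt.$$

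Since $0\le1+\cos t\le2$, the right side lies between $0$ and $2/\pi<0.7$. Thus $0\le\operatorname{Si}\le1.95$ on $[0,\infty)$, which gives $|p|\le\alpha$. It also follows that $\operatorname{Si}>0.7$ on $[\pi,\infty)$.

Now let $z\ge\gamma$, so that $u=2\tau z\ge2/\alpha$. If $u\ge\pi$, then $\operatorname{Si}(u)>0.7>1.95/\alpha$. Otherwise, monotonicity and Equation (4) give

$$\operatorname{Si}(u)\ge\operatorname{Si}(2/\alpha)\ge\frac2\alpha\left(1-\frac2{9\alpha^2}\right)\ge\frac{158}{81\,\alpha}>\frac{1.95}\alpha.$$

In both cases $p(z)\ge1$.

*Coefficients.* Put $r=\sqrt8\,\tau$, so that $\alpha r=\sqrt8/\gamma$. The even coefficients vanish, and for $j=2k+1$ Equation (2) gives

$$2^{j/2}|\beta_j|=\frac{\sqrt8}{1.95\,\gamma}\cdot\frac{r^{2k}}{(2k+1)^2\,(2k)!}.$$

The last fraction equals $1$ for $k=0$. Its sum over $k\ge1$ is at most $(\cosh r-1)/9\le e^r/18$. A sum of squares of nonnegative numbers is at most the square of their sum, so

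$$\sum_j2^j\beta_j^2\le\frac{8}{1.95^2\,\gamma^2}\left(1+\frac{e^{2r}}{324}\right)\le B_0,$$

where we used $8/1.95^2<2.16=324/150$. ∎

To obtain Claim 4, set $v_w=\bigoplus_j2^{j/2}\beta_j\,w^{\otimes j}$. Then $\|v_w\|^2\le\sum_j2^j\beta_j^2\le B_0$. Because $p$ is odd,

$$y\langle v_w,\psi(x)\rangle=y\,p(\langle w,x\rangle)=p(y\langle w,x\rangle).$$

This number is always at least $-\alpha$, so its hinge loss is at most $1+\alpha$. When $y\langle w,x\rangle\ge\gamma$ it is at least $1$, so its hinge loss is zero. This proves Claim 4 and completes the proof of Theorem 1. ∎

## 4 Extension to other learning models

Birnbaum and Shalev-Shwartz [2012] also treat two other models. Their arguments need only Claim 4, so the bound $B_0$ carries over.

### 4.1 Online learning

Suppose the feature vectors have squared norm at most $2$, and some $v$ has total hinge loss $H$ on the input sequence. Then the Perceptron makes at most $H+\sqrt{2\|v\|^2H}+2\|v\|^2$ mistakes (see Gentile [2003]). Substituting $v=v_w$ gives the following.

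**Theorem 6** *Let $\alpha\ge3$, and suppose some $w\in\mathcal X$ makes $M$ $\gamma$-margin errors on a sequence of examples. On that sequence, the Perceptron with kernel $K$ makes at most $(1+\alpha)M+\sqrt{2B_0(1+\alpha)M}+2B_0$ mistakes.*

### 4.2 PAC learning with malicious noise

Here the clean distribution satisfies $y\langle w,x\rangle\ge\gamma$ almost surely, for some $w\in\mathcal X$. Independently with probability $\eta$, each example is replaced by one that an adversary chooses.

**Theorem 7** *With parameters as in Theorem 1(a), kernel SVM run on the corrupted sample has error at most $(2+\alpha)\eta+\epsilon$ on the clean distribution, with probability at least $1-\delta$.*

**Proof** Let $\hat\eta$ be the fraction of replaced examples. By Hoeffding's inequality, $\hat\eta\le\eta+s$ with probability at least $1-\delta/2$. On the corrupted sample, Claim 4 gives $\hat L_{\rm ramp}(\hat v)\le\hat L_h(v_w)\le(1+\alpha)\hat\eta$. The ramp loss lies in $[0,1]$, so its average on the sample before corruption is at most $(2+\alpha)\hat\eta$. Applying Fact 3 to that sample bounds the error by

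$$(2+\alpha)\eta+(3+\alpha)s+2\sqrt{2B/m}\le(2+\alpha)\eta+\epsilon.\qquad\blacksquare$$

With $\alpha$ as in Corollary 2, a noise rate of order $\epsilon\gamma\log(1/\gamma)$ can thus be tolerated in polynomial time.

## 5 Summary and Open Problems

A single rescaled sine integral yields both bounds of Birnbaum and Shalev-Shwartz and replaces their minimum by $\gamma^{-2}e^{O(\tau)}$. In polynomial time, kernel SVM therefore beats the ratio $1/\gamma$ by a factor of $\log(1/\gamma)$. The lower bound of Daniely et al. [2014] leaves room for a higher power of the logarithm, and we do not know whether another kernel achieves one.
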